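# Learning All Patterns of Missing Features at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the statistical price of predicting, on every pattern of missing features, as well as the best model for that pattern. Examples are drawn i.i.d. from an arbitrary distribution, and patterns may be adversarial provided they do not depend on the current example. In the online setup, we prove regret $O(T^{3/4}\log T)$ for any Lipschitz loss, against norm-bounded linear predictors or neural networks chosen separately for each of the $2^d$ patterns. The bound does not depend on the dimension $d$, and the exponent $3/4$ is optimal. In the batch setup, the worst-case excess risk for classes of VC dimension $k$ over $d$ binary features is $\Theta((kd/T)^{1/4})$. Finally, if learning parity with noise is hard, no efficient learner attains any polynomial rate, even for linear regression with the absolute loss.

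## 1 Introduction

When some features of an example are missing, the best use of the others changes. A noisy sensor can be ignored while an accurate one is working, and becomes essential when the accurate one fails. Ideally one would keep a separate model for each pattern of missing features [18]. But there are $2^d$ patterns, and a typical test pattern may never occur in the training data.

Rostamizadeh, Agarwal and Bartlett [16] asked whether a learner can compete with this ideal. For adversarial data they proved a regret lower bound exponential in $d$, and so they turned to weights that depend linearly on a fixed encoding of the pattern.

We show that no restriction of this kind is needed when the examples are i.i.d. and only the patterns are adversarial. Our main result is a regret bound that depends neither on the number of patterns nor on the dimension. It assumes no Gaussian or low-rank model, no convexity of the loss, and no lower bound on how often a feature is observed. We also find the exact rate for VC classes. The resulting sample sizes for excess risk $\epsilon$ are as follows.

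| Hypotheses | One fixed pattern | All patterns (this paper) |
|---|---|---|
| Unit-norm linear, Lipschitz loss | $\Theta(\epsilon^{-2})$ | $\widetilde\Theta(\epsilon^{-4})$ |
| VC dimension $k$, $d$ binary features | $\Theta(k\epsilon^{-2})$ | $\Theta(kd\,\epsilon^{-4})$ |

The lower bounds are for the worst loss or class in each row. They apply once $d$ is at least logarithmic in the sample size. Our learners are computationally inefficient, and we show that this is unavoidable under a standard cryptographic assumption.

Pattern-by-pattern linear regression has been analyzed for the squared loss. Le Morvan et al. [15] obtain a rate of order $d2^d/T$. Ayme et al. [3] refine it to $\sum_z\min(\pi(z),d/T)$, up to logarithms, where $\pi$ is the pattern distribution. Their bound allows patterns to depend on the data, but it is vacuous when patterns do not repeat. In our setting the squared loss is special, because second moments determine the best linear predictor for every pattern. This fails for general losses and classes.

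Other work imposes structure. Hazan, Livni and Mansour [14] handle convex Lipschitz losses with quasi-polynomially many samples when the data lie in a suitably regular subspace. Bertsimas et al. [4] restrict how the weights vary with the pattern. A further line of work trains on incomplete data but targets a predictor for complete data [8, 10, 19]. The recent preprint [22] also concerns erased features; we have not compared its results with ours.

Our proofs borrow several ideas. The use of all small datasets as experts comes from private data release [6]. We combine minimax duality [1, 7] with information-theoretic regret analysis [17], compressed learning targets [12] and chaining of mutual information [2]. The lower bounds embed a problem of the kind used in convex aggregation [21]. Signals hidden from small sets of coordinates appear in [8, 10].

Section 2 defines the two settings, and Sections 3 and 4 give the online and batch results. Section 5 treats computation. All proofs are in the appendices.

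## 2 The Setting

An example $(x,y)$ is drawn from an unknown distribution $P$ on $\mathcal X\times\mathcal Y$, where $\mathcal X\subseteq\mathbb R^d$. A pattern $z\in\{0,1\}^d$ marks the observed features. The learner sees $z$ and the componentwise product $x'=x\circ z$. Each pattern has a comparison class $\mathcal H_z$, and we write
$$L_z(h)=\mathbb E\,\ell(h(x\circ z),y),\qquad L_z^*=\inf_{h\in\mathcal H_z}L_z(h).$$
Nothing ties the comparator for one pattern to the comparator for another. Throughout, $c$ and $C$ denote positive absolute constants.

### 2.1 Online learning with missing features

In round $t$ an adversary, who knows $P$ and all earlier rounds, chooses $z_t$. The learner sees $z_t$ and chooses a predictor $h_t$. Then a fresh example is drawn from $P$, and $(x_t',y_t)$ is revealed. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\big[L_{z_t}(h_t)-L^*_{z_t}\big].$$

Compared with [16], the comparator is the best in expectation instead of in hindsight, and the pattern cannot depend on the current example. Both conditions are needed. A comparator chosen in hindsight can memorize every pattern that occurs only once. A pattern that depends on the example can encode the label through an arbitrary table of exponential size.

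### 2.2 Batch learning with missing features

Here the patterns are drawn i.i.d. from an arbitrary unknown distribution $\pi$, independently of the examples. In statistical terms, features are missing completely at random. From $T$ triples $(x'_t,z_t,y_t)$ the learner constructs a map $z\mapsto\hat h_z$. Its excess risk is
$$\mathcal E(T)=\mathbb E\big[L_z(\hat h_z)-L_z^*\big],\qquad z\sim\pi.$$
Stopping an online learner at a uniformly random round gives a batch learner with
$$\mathcal E(T)=R(T)/T.\tag{1}$$
Thus online upper bounds and batch lower bounds each apply to both settings.

## 3 Online Dimension-Free Regret

In this section $\|x\|_2\le1$. With complete data, unit-norm linear predictors can be learned with regret $O(\sqrt T)$. Our first result shows that missing features change the exponent, even if the label is an exact linear function of the complete example.

**Theorem 1.** *Let $\ell(\hat y,y)=|\hat y-y|$, and let each $\mathcal H_z$ consist of the linear predictors of norm at most one. Let $T$ be sufficiently large and $d\ge\log_2T+7$. For every batch learner, whatever form its predictors take, there are $P$ and $\pi$ with $\|x\|\le1$ and $y=\langle w^*,x\rangle$ for some $\|w^*\|\le1$, such that*
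$$\mathcal E(T)\ge \frac{c}{T^{1/4}\ln^3T}.$$
*Hence the minimax regret is at least $cT^{3/4}/\ln^3T$.*

The rest of the section shows that this rate is attainable, up to logarithms, in every dimension and for much richer classes.

### 3.1 Norm-Bounded Hypotheses

Let $\mathcal Y$ be $\{\pm1\}$ or $[-1,1]$. Let $\ell:\mathbb R\times\mathcal Y\to\mathbb R$ be 1-Lipschitz in its first argument, and also in its second if $\mathcal Y=[-1,1]$. All patterns use the same class $\mathcal H$, which satisfies two conditions.

**(H1)** Each $h\in\mathcal H$ has the form $h(x)=g(Wx)$, where $\|W\|_F\le1$, $g$ is 1-Lipschitz and $g(0)=0$. Both $g$ and $W$ may vary with $h$.

**(H2)** For some $\kappa\ge1$, all $m$ and all $u_1,\dots,u_m\in\mathbb R^d$, independent uniform signs $\sigma_i$ satisfy
$$\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^m\sigma_ih(u_i)\le\kappa\Big(\sum_{i=1}^m\|u_i\|^2\Big)^{1/2}.$$

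#### 3.1.1 Linear predictors

Unit-norm linear predictors satisfy both conditions with $\kappa=1$. Other norm bounds follow by rescaling. The comparator may therefore use a separate support vector machine, logistic regression or quantile regression for every pattern. Nonconvex losses, such as the ramp loss, are also allowed.

#### 3.1.2 Neural networks

Consider ReLU networks with $p$ layers of any width, each with Frobenius norm at most one. Taking $W$ to be the first layer gives (H1). Theorem 1 of [13] states (H2) with $\kappa=1+\sqrt{2p\ln2}$.

### 3.2 Posterior-Based Algorithm and Regret

**Theorem 2.** *Under these assumptions, for every $d$ and every $T\ge2$ there is a randomized learner that chooses $h_t\in\mathcal H$ and guarantees*
$$R(T)\le C\sqrt\kappa\;T^{3/4}\ln T$$
*for every distribution $P$ and every adversary.*

The learner is obtained from the minimax theorem, so it suffices to play well against a known prior on $P$ and the adversary. Against a prior, we choose the hypothesis with the smallest posterior expected loss on the current pattern.

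The analysis uses a *ghost sample* of $m$ complete examples that the learner never sees. Masking this one sample gives the risks on any pattern to accuracy about $m^{-1/2}$. If the posterior misjudges these risks, then the next observation reveals information about the ghost sample. That information is shared by all patterns, and its total is limited.

An exact ghost sample carries an amount of information that grows with $d$. Adding Gaussian noise of standard deviation $\rho$ to each coordinate reduces this to about $m/\rho^2$, but it also blurs the loss. We therefore split the loss into components of size $\rho=\frac12,\frac14,\dots$ and track each with its own noisy ghost sample. The component of size $\rho$ contributes regret about
$$\frac{T}{\sqrt m}+\rho\sqrt{T\cdot\frac m{\rho^2}}.$$
The scale cancels, and $m\approx\sqrt T$ gives $T^{3/4}$.

Combining Theorems 1 and 2 with (1) gives the sample complexity.

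**Corollary 3.** *Excess risk $\epsilon$ is attainable with $\widetilde O(\kappa^2/\epsilon^4)$ incomplete examples, for every $d$ and $\pi$. For linear predictors with the absolute loss and $d\ge C\ln(1/\epsilon)$, $\widetilde\Omega(1/\epsilon^4)$ examples are necessary.*

## 4 Batch Retraining-Based Algorithm

We now drop the norm and Lipschitz conditions. Instead, $\mathcal X\times\mathcal Y$ is finite and the loss takes values in $[0,1]$. In this case ghost samples give an explicit algorithm.

### 4.1 Aggregated Retraining

Let $\mathcal A$ be any deterministic learning rule. Given a complete dataset $G\in(\mathcal X\times\mathcal Y)^m$, let $\mathcal A(z,G)$ be the predictor obtained by masking $G$ with $z$ and training on the result.

Treat every possible $G$ as an expert that uses $\mathcal A(z,G)$ on pattern $z$. Run exponential weights over these experts on the incomplete training examples. Return an expert drawn from the weights at a uniformly random round.

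### 4.2 Theoretical analysis of Aggregated Retraining

The algorithm nearly matches an oracle that holds $m$ complete examples and retrains for each test pattern.

**Proposition 1.** *For every $\mathcal A$, $P$ and $\pi$,*
$$\mathbb E\,L_z(\hat h_z)\le\mathbb E_{z\sim\pi}\mathbb E_{G\sim P^m}L_z(\mathcal A(z,G))+\sqrt{\frac{m\ln|\mathcal X\times\mathcal Y|}{2T}}.$$

When $\mathcal A$ is empirical risk minimization, the resulting rate is optimal up to a constant.

**Theorem 4.** *Let $\mathcal X=\{\pm1\}^d$, $\mathcal Y=\{\pm1\}$ and $k\ge1$, and let $\ell$ be the zero-one loss.*

*(a) If every $\mathcal H_z$ has VC dimension at most $k$, then Aggregated Retraining achieves $\mathcal E(T)\le C(kd/T)^{1/4}$. Its online version achieves $R(T)\le C(kd)^{1/4}T^{3/4}$.*

*(b) If $kd\le T\le ce^{cd}$, then there are classes $\mathcal H_z$ of VC dimension at most $k$ for which every learner has $\mathcal E(T)\ge c(kd/T)^{1/4}$ on some $P$ and $\pi$.*

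An exponential upper limit on $T$ in part (b) is necessary. For larger $T$, treating the patterns separately gives a better rate.

## 5 Computational Hardness

In *learning parity with noise* (LPN), one must recover $s\in\{0,1\}^n$ from samples $(a,e(-1)^{\langle a,s\rangle})$. Here $a$ is uniform on $\{0,1\}^n$, and $e$ is an independent sign that equals $-1$ with probability $1/4$. The algorithm of [5] takes time $2^{O(n/\log n)}$, and it is a standard assumption that no polynomial-time algorithm exists.

**Theorem 5.** *In the setting of Theorem 1, suppose that a learner achieves excess risk $\epsilon$ on every instance, with sample size, training time and prediction time polynomial in $d$ and $1/\epsilon$. Then LPN can be solved in randomized polynomial time.*

By (1), the same conclusion follows from an efficient online learner with regret $\mathrm{poly}(d)\,T^{1-\delta}$ for any fixed $\delta>0$. The problem for each single pattern is convex, so the difficulty lies in sharing information between patterns. The theorem places no condition on the form of the predictor, so it also covers convex relaxations and learned imputations.

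## 6 Conclusion

For i.i.d. examples, competing with a separate model for every pattern raises the dependence on accuracy from $\epsilon^{-2}$ to $\epsilon^{-4}$. The dimension costs nothing for norm-bounded classes, and a factor $d$ for VC classes over binary features. Under LPN, polynomial sample complexity cannot be matched by polynomial running time. A logarithmic gap remains between Theorems 1 and 2, and it would be useful to have an explicit learner attaining Theorem 2.

## A Proof of Theorem 1

All our lower bounds reduce from the following game.

### A.1 A guessing game

Let $\mathcal D$ be a distribution on pairs $(s,e)\in\{0,1\}^n\times\{\pm1\}$, and put
$$f(a)=\mathbb E_{\mathcal D}\big[e(-1)^{\langle a,s\rangle}\big].$$
A player receives $T$ independent pairs $(a,b)$. In each, $a\in\{0,1\}^n$ has a fixed distribution and $b=e(-1)^{\langle a,s\rangle}$ for a fresh draw of $(s,e)$. Given a new $a$, the player outputs a possibly random $\phi(a)\in[-1,1]$. Its cost is
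$$\Gamma=\mathbb E\big[|f(a)|-f(a)\phi(a)\big].$$

**Lemma 1.** *Let $\theta$ be uniform on $\{\pm1\}^K$. We observe $T$ independent pairs $(i,b)$, where $i$ is uniform on $\{1,\dots,K\}$ and $b$ is a sign with mean $\epsilon\theta_i$. If $\epsilon\le1/2$ and $5T\epsilon^2\le K$, then every estimate $\phi_i\in[-1,1]$ has $\mathbb E[\theta_i\phi_i]\le1/2$.*

**Proof.** The two sample distributions that differ only in $\theta_i$ have KL divergence
$$\frac TK\,\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le \frac{2.2\,T\epsilon^2}{K}<\frac12.$$
By Pinsker's inequality their total variation distance is below $1/2$. This distance bounds $\mathbb E[\theta_i\phi_i]$. ∎

**Lemma 2.** *If $n=\lceil\log_4(5T)\rceil$ and $a$ is uniform, then every player has $\Gamma\ge\frac12(20T)^{-1/4}$ for some $\mathcal D$.*

**Proof.** Put $\epsilon=2^{-n/2}$, so that $(20T)^{-1/4}\le\epsilon\le1/2$. For arbitrary signs $\theta_a$, let $f(a)=\epsilon\theta_a$. By Parseval's identity and Cauchy–Schwarz, its Fourier coefficients satisfy $\sum_s|\hat f(s)|\le2^{n/2}\epsilon=1$.

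We can therefore realize $f$ by placing mass $|\hat f(s)|$ on $(s,\operatorname{sign}\hat f(s))$ and spreading the remaining mass uniformly. Lemma 1 applies with $K=2^n$ and gives $\Gamma\ge\epsilon/2$ on average over $\theta$. ∎

### A.2 Hiding the game in the features

Given $(s,e)$, draw independent uniform signs $u_{1,0},\dots,u_{n,0}$ and set
$$u_{j,1}=(-1)^{s_j}u_{j,0},\qquad u_0=e\prod_ju_{j,0}.$$
We call these $2n+1$ signs *shares*. For every $a$,
$$u_0\prod_ju_{j,a_j}=e(-1)^{\langle a,s\rangle}=b.\tag{2}$$
Any selection of one share from each pair $(u_{j,0},u_{j,1})$ is uniformly distributed and independent of $(s,e)$.

**Lemma 3.** *Every instance of the game gives a regression instance of the form in Theorem 1, with $d=2n+2$. Every batch learner gives a player, which does not depend on $\mathcal D$, such that*
$$\Gamma\le Cn^3\big(\mathcal E(T)+2(T+1)(n+1)^{-4n}\big).$$
*The player adds only $\mathrm{poly}(n)$ time per example.*

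**Proof.** *The instance.* Let $M=8n+4$. For each share $u_{j,i}$, draw a block of $M$ uniform signs conditioned to have product $u_{j,i}$, and let $v_{j,i}$ be their sum. Define $v_0$ from $u_0$ in the same way, using $M+1$ signs. Put $q=\lceil\sqrt{2n+2}\rceil$ and $\alpha=1/((M+1)q^2)$, and set
$$x=\frac{(1,v_0,v_{1,0},v_{1,1},\dots,v_{n,0},v_{n,1})}{(M+1)q},\qquad y=\alpha\Big(v_0+\sum_{j,i}v_{j,i}\Big).$$
Then $\|x\|\le1$, and $y=\langle w^*,x\rangle$ for $w^*=(0,1,\dots,1)/q$.

The pattern associated with $a$ hides $v_0$ and all $v_{j,a_j}$. Write $y=\alpha(V+U)$, where $V$ sums the visible blocks and $U$ sums the hidden ones. Then $U$ is a sum of $r=(n+1)M+1$ signs, whose product is $b$ by (2). The visible blocks are sums of uniform signs, independent of $b$.

*Simulation.* Let $\nu_b$ be the law of the sum of $r$ uniform signs conditioned only on having product $b$. We show that, given the shares, the law of $U$ is close to $\nu_b$.

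For each of the $n+1$ hidden blocks $B$, let $u_B$ be its share and $\chi_B$ the product of its signs. Relative to the uniform distribution, the hidden signs have density $\prod_B(1+u_B\chi_B)$. In the expansion of this product, the empty term and the full term together yield $\nu_b$.

Under the uniform distribution, the conditional expectation given $U$ of a product of $p$ distinct signs is the average of all $\binom rp$ such products. By orthogonality, its $L_2$ norm is $\binom rp^{-1/2}$. A term involving $i$ blocks has $p\in\{iM,iM+1\}$, and hence
$$\binom rp\ge\binom{(n+1)M}{iM}\ge\binom{n+1}{i}^{M}.$$
The remaining terms thus change the density of $U$, in $L_1$, by at most
$$\sum_{i=1}^n\binom{n+1}{i}^{1-M/2}\le(n+1)^{2-M/2}=(n+1)^{-4n}=:\eta.$$

Given $(a,b)$, the player draws the visible blocks from uniform signs and independently draws $U\sim\nu_b$. The simulated example is within total variation distance $\eta/2$ of a real one.

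*The loss.* Since $r\equiv1\pmod4$, the law $\nu_1$ is supported on integers congruent to $1$ modulo $4$, and $\nu_{-1}$ is its mirror image. The alternating binomial identity gives
$$\mathbb E_{\nu_1}\operatorname{sign}U=2^{1-r}\sum_{i=0}^{(r-1)/2}(-1)^i\binom ri=2^{1-r}\binom{r-1}{(r-1)/2}=:\beta\ge\frac c{\sqrt r}.$$
Also $\nu_1(\{1\})=2^{1-r}\binom r{(r-1)/2}\ge\beta$. It follows that $b$ is a median of $\nu_b$.

Clipping a number $\psi$ to $[-1,1]$ therefore cannot increase $\mathbb E_{\nu_b}|U-\psi|$. For $|\psi|\le1$ we have $|U-\psi|=|U|-\psi\operatorname{sign}U$, because $U$ is odd. Thus
$$\mathbb E_{\nu_b}|U-\psi|\ge\mathbb E_{\nu_1}|U|-b\beta\operatorname{clip}(\psi),\tag{3}$$
with equality when $|\psi|\le1$.

*The player.* We may assume that the learner predicts in $[-1,1]$, since clipping only reduces its loss. The player trains it on simulated examples. Given a new $a$, the player simulates visible features, writes the learner's prediction as $\alpha(V+\psi)$, and outputs $\operatorname{clip}(\psi)$.

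The comparator $\alpha(V+\operatorname{sign}f(a))$ is linear in the visible features and has norm at most one. By (3), on simulated data the learner's risk exceeds the comparator's by at least $\alpha\beta\Gamma$. The difference of their losses lies in $[-2,2]$. Replacing all $T+1$ simulated examples by real ones therefore changes its expectation by at most $2(T+1)\eta$. We conclude that
$$\mathcal E(T)\ge\alpha\beta\Gamma-2(T+1)\eta.$$
Finally, $\alpha\beta\ge c/n^3$. ∎

To prove Theorem 1, take $n$ as in Lemma 2. Then $2n+2\le\log_2T+7$, and any further coordinates are set to zero. Since $\eta\le16^{-n}\le(5T)^{-2}$, Lemmas 2 and 3 give
$$\mathcal E(T)\ge cn^{-3}T^{-1/4}-1/T.$$
This proves the batch bound for large $T$. The regret bound follows from (1). ∎

## B Proof of Theorem 2

Subtracting $\ell(0,y)$ from the loss does not change the regret, so we assume $\ell(0,y)=0$ after the rounding step below. Write $\ell_h(x,y)=\ell(h(x),y)$, and write $QF$ for the expectation of a function $F$ under a distribution $Q$. Put
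$$\tau=\Big(\frac{2+\ln T}{T}\Big)^{1/4}.$$
We may assume $\tau\le1$, since otherwise $T\le3$ and the trivial bound $R(T)\le2T$ suffices.

### B.1 Reduction to a known prior

Round each feature toward zero to a multiple of $1/(T\sqrt d)$, and each label toward zero to a multiple of $1/T$. Rounding commutes with masking, preserves $\|x\|\le1$, and changes each loss by at most $2/T$. Replace $\mathcal H$ by a finite subset that approximates it within $1/T$ on all rounded inputs. These changes cost at most $5$ in regret. From now on, $P$ is the law of a rounded example, $\mathcal H$ is finite and $|\mathcal Y|\le2T+1$.

The learner now has finitely many deterministic strategies, and the payoffs are bounded. By the minimax theorem, it suffices to bound the expected regret against an arbitrary known, finitely supported prior on pairs consisting of $P$ and an adversary. Fix such a prior. All expectations below include the draw from it.

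Let $o_t=(x_t',y_t)$ and $\mathcal F_t=(z_1,o_1,\dots,z_{t-1},o_{t-1},z_t)$. Let $P_t$ be the law of $(x\circ z_t,y)$ under $P$, and let $Q_t=\mathbb E[P_t\mid\mathcal F_t]$. Thus $o_t$ has law $P_t$ given $(P,\mathcal F_t)$, and law $Q_t$ given $\mathcal F_t$.

The learner chooses $h_t\in\arg\min_hQ_t\ell_h$. This is a function of $\mathcal F_t$, so $\mathbb EP_t\ell_{h_t}=\mathbb EQ_t\ell_{h_t}$. Consequently,
$$R(T)\le\sum_{t=1}^T\mathbb E\max_h\,(Q_t-P_t)\ell_h.\tag{4}$$

### B.2 Second moments

Let $A_t=P_t[xx^\top]$, $\bar A_t=Q_t[xx^\top]$ and $\Delta_t=\|A_t-\bar A_t\|_F$. We claim that
$$\sum_{t=1}^T\mathbb E\Delta_t\le T\tau^2.\tag{5}$$

Fix coordinates $i,l$, and consider the rounds in which both are observed. On those rounds, estimate $[A_t]_{il}$ by the average of the previously observed products $[x]_i[x]_l$, using zero the first time. On all other rounds this entry is known to be zero.

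Each pattern is chosen before its example. Given $P$, the observed products therefore form an initial segment of an i.i.d. sequence. The expected total squared error for this entry is at most
$$P\big([x]_i^2[x]_l^2\big)\Big(1+\sum_{n=1}^{T-1}\frac1n\Big).$$
Summing over $i,l$ gives at most $2+\ln T$, because $\|x\|^4\le1$.

The posterior mean $\bar A_t$ has mean squared error no larger than this estimator. Hence $\sum_t\mathbb E\Delta_t^2\le2+\ln T$, and (5) follows from Cauchy–Schwarz.

### B.3 Splitting the loss into scales

Let $\rho_j=2^{-j}$, and let $J$ be the largest integer with $\rho_J\ge\tau$. Let $\Pi_{t,j}$ project onto the eigenvectors of $\bar A_t$ whose eigenvalues exceed $\rho_j^2$. Since $\operatorname{Tr}\bar A_t\le1$,
$$\Pi_{t,0}=0,\qquad\operatorname{rank}\Pi_{t,j}\le\rho_j^{-2}.\tag{6}$$
The matrix $\bar A_t$ vanishes outside the observed coordinates, so $\Pi_{t,j}x=\Pi_{t,j}(x\circ z_t)$.

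For $\gamma\sim N(0,I_d)$, define
$$F^h_{t,j}(x,y)=\mathbb E_\gamma\,\ell_h\big(\Pi_{t,j}(x+\rho_j\gamma),y\big),\qquad D^h_{t,j}=F^h_{t,j}-F^h_{t,j-1}.$$
Since $F^h_{t,0}=0$,
$$\ell_h=(\ell_h-F^h_{t,J})+\sum_{j=1}^JD^h_{t,j}.\tag{7}$$

Condition (H1) and the bound $\mathbb E\|W\Pi_{t,j}\gamma\|\le\|W\|_F\le1$ give
$$|F^h_{t,j}-\ell_h|(x,y)\le\|W(I-\Pi_{t,j})x\|+\rho_j.$$
The first term on the right has second moment at most $\rho_j^2$ under $Q_t$, and at most $\rho_j^2+\Delta_t$ under $P_t$. Therefore, for every $h$,
$$\|F^h_{t,j}-\ell_h\|_{L_2(Q_t)}\le2\rho_j,\qquad\|F^h_{t,j}-\ell_h\|_{L_2(P_t)}\le2\rho_j+\sqrt{\Delta_t}.\tag{8}$$
Using the triangle inequality and $\rho_{j-1}=2\rho_j$, we obtain
$$Q_t(D^h_{t,j})^2\le36\rho_j^2,\qquad P_t(D^h_{t,j})^2\le72\rho_j^2+8\Delta_t.\tag{9}$$

By (5), (8) and $\rho_J<2\tau$, the first term of (7) contributes at most
$$\sum_t\big(4\rho_J+\mathbb E\sqrt{\Delta_t}\big)\le9T\tau\tag{10}$$
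to (4). It remains to bound the contribution of each scale $j$.

### B.4 Noisy ghost samples

For each $j$, draw $m$ examples from $P$ and add independent $N(0,\rho_j^2I_d)$ noise to their features. Call the result $G_j=(\tilde x_{j,i},\tilde y_{j,i})_{i\le m}$. Given $P$, these samples are independent of one another and of the play.

Fix $j\ge1$ and put $G=(G_{j-1},G_j)$. Compare the law of one example in $G_j$ with the product of $N(0,\rho_j^2I_d)$ and the uniform distribution on $\mathcal Y$. By convexity, their KL divergence is at most $1/(2\rho_j^2)+\ln|\mathcal Y|$. The reference distribution does not depend on $P$, so
$$I(G;P)\le m\big(\rho_j^{-2}+2\ln|\mathcal Y|\big).$$
Let $I_t=I(G;o_t\mid\mathcal F_t)$. The chain rule and the data processing inequality give
$$\sum_tI_t\le I(G;z_1,o_1,\dots,z_T,o_T)\le m\big(\rho_j^{-2}+2\ln|\mathcal Y|\big).\tag{11}$$

Define the empirical averages
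$$\hat F^h_{t,j}=\frac1m\sum_{i=1}^m\ell_h(\Pi_{t,j}\tilde x_{j,i},\tilde y_{j,i}),\qquad\hat D^h_{t,j}=\hat F^h_{t,j}-\hat F^h_{t,j-1}.$$
Given $(P,\mathcal F_t)$, the terms of $\hat F^h_{t,j}$ are i.i.d. with mean $P_tF^h_{t,j}$. By (6), $\mathbb E\|\Pi_{t,j}\tilde x_{j,i}\|^2\le2$. Symmetrization, the contraction inequality for Lipschitz losses [20, Lemmas 26.2 and 26.9] and (H2) give, for either sign,
$$\mathbb E\max_h\pm\big(\hat F^h_{t,j}-P_tF^h_{t,j}\big)\le\frac2m\,\kappa\sqrt{2m}\le\frac{3\kappa}{\sqrt m}.$$
Applying this at scales $j$ and $j-1$ yields
$$\mathbb E\max_h\pm\big(\hat D^h_{t,j}-P_tD^h_{t,j}\big)\le\frac{6\kappa}{\sqrt m}.\tag{12}$$

### B.5 Charging regret to information

We omit the subscripts $t,j$ on $D$ and $\hat D$. Let $\hat h$ maximize $Q_tD^h-\hat D^h$. This hypothesis is a function of $(G,\mathcal F_t)$ alone. Two applications of (12) give
$$\begin{aligned}
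\mathbb E\max_h(Q_t-P_t)D^h&\le\mathbb E\big[Q_tD^{\hat h}-\hat D^{\hat h}\big]+\frac{6\kappa}{\sqrt m}\\
&\le\mathbb E(Q_t-P_t)D^{\hat h}+\frac{12\kappa}{\sqrt m}.
\end{aligned}\tag{13}$$

Let $\mu$ be the law of $(\mathcal F_t,G,o_t)$. Let $\mu'$ be the law obtained by redrawing $o_t$ from $Q_t$, independently of $G$ given $\mathcal F_t$. Then $\mathrm{KL}(\mu\|\mu')=I_t$. The function $\varphi=D^{\hat h}(o_t)$ satisfies
$$\mu\varphi=\mathbb EP_tD^{\hat h},\qquad\mu'\varphi=\mathbb EQ_tD^{\hat h}.$$
We apply Cauchy–Schwarz, then the inequality $\int(\sqrt{d\mu}-\sqrt{d\mu'})^2\le\mathrm{KL}(\mu\|\mu')$, and then (9):
$$\begin{aligned}
\mu'\varphi-\mu\varphi&\le\Big(\int\varphi^2\big(\sqrt{d\mu}+\sqrt{d\mu'}\big)^2\Big)^{1/2}\Big(\int\big(\sqrt{d\mu}-\sqrt{d\mu'}\big)^2\Big)^{1/2}\\
&\le\sqrt{2(\mu\varphi^2+\mu'\varphi^2)\,I_t}\\
&\le\sqrt{(216\rho_j^2+16\,\mathbb E\Delta_t)\,I_t}.
\end{aligned}$$

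Since $\rho_j\ge\tau$, (5) shows that $\sum_t(216\rho_j^2+16\,\mathbb E\Delta_t)\le232\,T\rho_j^2$. Sum (13) over $t$, and use Cauchy–Schwarz together with (11). This gives
$$\sum_t\mathbb E\max_h(Q_t-P_t)D^h_{t,j}\le\frac{12\kappa T}{\sqrt m}+16\sqrt{Tm\big(1+2\rho_j^2\ln|\mathcal Y|\big)}.$$

Combining this bound with (4), (7), (10) and $\sum_{j\ge1}\rho_j\le1$, we find
$$R(T)\le9T\tau+J\Big(\frac{12\kappa T}{\sqrt m}+16\sqrt{Tm}\Big)+16\sqrt{2Tm\ln|\mathcal Y|}.$$
Take $m=\lceil\kappa\sqrt T\rceil$. Since $J\le\frac14\log_2T$ and $|\mathcal Y|\le2T+1$, the right side is at most $C\sqrt\kappa\,T^{3/4}\ln T$. ∎

## C Proofs of Proposition 1 and Theorem 4

### C.1 Upper bounds

For $N$ experts and losses in $[0,1]$, exponential weights has regret at most $\sqrt{T\ln N/2}$ on every sequence [9, Theorem 2.2]. Apply this with $N=|\mathcal X\times\mathcal Y|^m$, and compare with an expert $G\sim P^m$ drawn independently of the play. For any adversary,
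$$\mathbb E\sum_tL_{z_t}(h_t)\le\mathbb E\sum_t\mathbb E_{G\sim P^m}L_{z_t}(\mathcal A(z_t,G))+\sqrt{\frac{Tm\ln|\mathcal X\times\mathcal Y|}2}.$$
For i.i.d. patterns, dividing by $T$ proves Proposition 1.

For Theorem 4(a), let $\mathcal A$ minimize the empirical risk over $\mathcal H_z$. A class of VC dimension $k$ has expected uniform deviation at most $C\sqrt{k/m}$ on $m$ examples [11]. This bounds the excess risk of $\mathcal A$ on each pattern, so
$$R(T)\le CT\sqrt{k/m}+\sqrt{Tmd}.$$
If $T\ge kd$, take $m=\lceil\sqrt{kT/d}\rceil$. Otherwise the claim follows from $R(T)\le T$. ∎

### C.2 Lower bound

Let $n=\lfloor d/3\rfloor$. If the constant $c$ is small enough, the assumptions imply $\lceil\log_2k\rceil\le n$ and $kn\le T\le e^{n/6}/100$.

*Reduction to $k$ games.* Consider games $\mathcal D_1,\dots,\mathcal D_k$ with mean functions $f_1,\dots,f_k$. To generate an example, draw $l$ uniformly from $\{1,\dots,k\}$, draw $(s,e)\sim\mathcal D_l$, and form the shares of Appendix A.2. The features are the $2n$ shares $u_{j,i}$, a binary code for $l$, and constant padding. The label is $u_0$.

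The pattern associated with $a$ reveals $l$ and the shares $u_{j,a_j}$. Its class consists of the functions
$$\vartheta_l\prod_ju_{j,a_j},\qquad\vartheta\in\{\pm1\}^k,$$
and has VC dimension $k$. Every other pattern is assigned a single constant function.

By (2), a training example can be simulated exactly from $(l,a,b)$. For a classifier $h$ on pattern $a$, put $\phi_l(a)=\mathbb E[h\prod_ju_{j,a_j}\mid l]$. The error of $h$ is $\frac12(1-\mathbb E_lf_l(a)\phi_l(a))$. The best error in the class is $\frac12(1-\mathbb E_l|f_l(a)|)$. Hence $\mathcal E(T)=\Gamma/2$, where $\Gamma$ is now also averaged over $l$.

*Hard games.* Put
$$\epsilon=\Big(\frac{kn}{30T}\Big)^{1/4}\le\frac12,\qquad N=\Big\lfloor\frac n{3\epsilon^2}\Big\rfloor.$$
Then $kN\ge kn/(6\epsilon^2)=5T\epsilon^2$. Draw $a_1,\dots,a_N$ independently and uniformly from $\{0,1\}^n$, and draw independent uniform signs $\theta_{l,i}$. The pattern distribution selects $a_i$ for a uniform index $i$. With $b_i(s,e)=e(-1)^{\langle a_i,s\rangle}$, let $\mathcal D_l$ have density
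$$\frac1{Z_l}\prod_{i=1}^N\big(1+\epsilon\theta_{l,i}b_i(s,e)\big)$$
relative to the uniform distribution, where $Z_l$ is the normalizing constant.

For $S\subseteq\{1,\dots,N\}$, let $\theta_{l,S}=\prod_{i\in S}\theta_{l,i}$, and let $\xi_S\in\{0,1\}$ be the uniform average of $\prod_{i\in S}b_i$. We have $\xi_\emptyset=1$. For $S\ne\emptyset$, the event $\xi_S=1$ requires $\sum_{i\in S}a_i=0$ modulo $2$, which has probability $2^{-n}$. Expanding the density gives
$$Z_l=\sum_S\epsilon^{|S|}\theta_{l,S}\,\xi_S,\qquad Z_lf_l(a_i)=\sum_S\epsilon^{|S|}\theta_{l,S}\,\xi_{S\triangle\{i\}}.$$

The variables $\theta_{l,S}$ are orthonormal. Both $Z_l-1$ and $Z_lf_l(a_i)-\epsilon\theta_{l,i}$ therefore have second moment at most
$$(1+\epsilon^2)^N2^{-n}\le e^{-n/3}.$$
Since $|f_l|\le1$, it follows that
$$\mathbb E|f_l(a_i)-\epsilon\theta_{l,i}|\le\zeta:=2e^{-n/6}\le\frac1{50T}.\tag{14}$$

*The cost.* Reveal to the player the vectors $a_1,\dots,a_N$ and the index $i$ of every example, which can only help. By (14), its training bits can be coupled to bits of mean exactly $\epsilon\theta_{l,i}$, with total probability of disagreement at most $T\zeta/2$. Lemma 1, with $K=kN$, then gives $\mathbb E[\theta_{l,i}\phi_l(a_i)]\le\frac12+T\zeta$. Using (14) twice more,
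$$\Gamma\ge\epsilon-2\zeta-\epsilon\Big(\frac12+T\zeta\Big)\ge\frac\epsilon4.$$
The last step uses $T\zeta\le1/50$ and $2\zeta\le\epsilon/10$.

Thus $\mathcal E(T)\ge\epsilon/8$ on average over the construction, and hence for some instance. ∎

## D Proof of Theorem 5

LPN is the game of Appendix A.1 in which $s$ is fixed, $e=-1$ with probability $1/4$, and $a$ is uniform. Its mean function is $f(a)=\frac12(-1)^{\langle a,s\rangle}$. A guess with the wrong sign costs at least $1/2$, so
$$\Pr\big[\operatorname{sign}\phi(a)\ne(-1)^{\langle a,s\rangle}\big]\le2\Gamma.$$

Apply Lemma 3 to the assumed learner, with $\epsilon$ a sufficiently small constant multiple of $n^{-4}$. The simulated features and labels are rationals with $O(\log n)$ bits each, and the sample size $T$ is polynomial in $n$. For large $n$ we obtain a polynomial-time player with $\Gamma\le1/(20(n+1))$.

Evaluate this player at a uniform $a$ and at the $n$ points obtained by flipping one coordinate of $a$. Each of these points is uniform. By a union bound, all $n+1$ signs are correct with probability at least $9/10$. In that event, the product of the signs at $a$ and at its $j$th neighbor equals $(-1)^{s_j}$ for every $j$, which recovers $s$. ∎
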